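# A square-root law for collusion among Q-learning firms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memoryless Q-learning firms with logit choice and a constant learning rate $\alpha$ collude in a linear Cournot oligopoly with capacity limits. Suppose that the firms' mixed strategies settle down as their quantity grids become fine. We prove that, as experimentation then vanishes, $n$ firms produce the Nash output of $n/\sqrt{1+\kappa(n-1)}$ firms, where $\kappa=\alpha/(2-\alpha)$. For $\alpha=1$, $n$ firms therefore behave like $\sqrt n$ firms. We also prove that strategies do settle down, from all initial Q-values in the range of profits, if $n$ is large, the experimentation parameter is of order $n^{-3/2}$, and the grid sizes are large and of widely different orders. When that parameter is a small multiple of $n^{-3/2}$, long-run joint profit is then close to $\sqrt{\kappa n}$ times Nash profit. On fixed grids, with such a parameter and zero output initially valued at zero, the long-run markup is at least of order $n^{-1/2}$, against $1/n$ in the Nash equilibrium. Convergence for equal grids remains open.

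*JEL classification:* C73; D43; D83

*Keywords:* Collusion; Cournot oligopoly; Q-learning; Hot stove effect

## 1. Introduction

In this paper, we derive a formula for the degree of collusion among Q-learning firms. The question comes from Waltman and Kaymak (2008). In their simulations, firms without a memory end up between the Nash equilibrium and the cartel, and they collude less when the learning rate is low. Their theorem covers two firms with two production levels, and an informal argument leads them to expect collusion for any number of firms. With only two production levels, one cannot ask where between competition and monopoly the firms stop, or how this point moves as firms are added.

We answer these questions for firms with many production levels, in a linear market with capacity limits and arbitrary constant marginal cost. For a learning rate $\alpha\in(0,1]$, define

$$\kappa=\frac{\alpha}{2-\alpha},\qquad \rho=\sqrt{1+\kappa(n-1)}. \tag{1}$$

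Let the grids become fine first and let experimentation vanish afterwards. Our first theorem shows that in every steady state, $n$ learning firms then produce the Nash output of $n/\rho$ firms. Since $1<\rho\le\sqrt n$, collusion occurs for every $n\ge2$ and every learning rate, and it is never complete.

The mechanism needs neither punishment nor simultaneous experiments. A Q-learner rarely retries an action after a bad outcome, so it acts as if it were averse to risk. In our market, the only risk is the experimentation of the competitors. As experimentation is reduced, this risk shrinks, but the aversion to it grows at the same rate. A finite effect remains, and it makes every firm restrict its output.

The first theorem describes where play can settle, but not whether it does. Our second theorem proves global convergence for large $n$, with an experimentation parameter of order $n^{-3/2}$, when the grid sizes are large and widely separated. Our third theorem dispenses with fine grids and with convergence. For a sufficiently small experimentation parameter on the same scale, it gives a lower bound on the markup of the same order $n^{-1/2}$.

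Section 2 reviews related research. Sections 3 and 4 describe the learning rule and the market. Section 5 presents the theorems, Section 6 compares the formula with the earlier simulations, and Section 7 concludes. The proofs are in the appendices.

## 2. Related research

Collusion among Q-learners became a policy concern with the simulations of Calvano et al. (2020), whose firms have a memory. For firms without a memory, Dolgopolov (2024) characterizes the stochastically stable outcomes of the prisoner's dilemma, including those under logit choice. Xu and Zhao (2026) allow many actions and show that $\varepsilon$-greedy learners reach the Nash equilibrium in Bertrand-style games. They exclude logit choice because of its difficulty with more than two actions. Banchio and Mantegazza (2022) obtain collusive cycles in a continuous-time approximation for small learning rates. Wang and Wu (2026) obtain collusion in Cournot games for a belief-based rule with recall. We know of no earlier formula for the degree of collusion of memoryless logit Q-learners as a function of $n$ and $\alpha$.

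The risk aversion of a single learner is well known. Sarin and Vahid (1999) show that a learner who never experiments ends up with a maxmin action, and Denrell and March (2001) call the general phenomenon the hot stove effect. Denrell (2007) derives long-run logit choice probabilities under exogenous risk, including a variance penalty with the factor $\alpha/(2-\alpha)$. Formula (7) below is a continuum version of his result. Dou et al. (2025) relate collusion among trading algorithms to a similar bias caused by exogenous noise. In our model there is no exogenous noise, and the size of the risk is determined together with the response to it.

For $\alpha=1$, our steady states are continuum analogues of the risk-averse quantal response equilibria of Mazumdar et al. (2024), with action-dependent entropic risk. Those authors take risk aversion as a preference parameter. Here it is generated by learning and equals the inverse of the experimentation parameter. This is why the steady states, unlike the logit equilibria of McKelvey and Palfrey (1995), do not approach the Nash equilibrium.

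The convergence proof borrows three ideas. Separating the players' time scales goes back to Borkar (1997) and Leslie and Collins (2005), who use vanishing learning rates. Our learning rate is constant and common to all firms, and the time scales come from the grid sizes. Couplings based on a concave distance and a Lyapunov weight appear in Hairer et al. (2011) and Eberle (2016). Uniqueness is proved by a monotonicity argument in the manner of Lasry and Lions (2007).

## 3. Q-learning

We use the memoryless rule of Waltman and Kaymak (2008). Firm $i$ has a finite set $A_i$ of $N_i\ge 2$ actions and keeps a value $Q_{i,t}(x)$ for each of them. In period $t=0,1,\dots$, the firms choose independently, with probabilities

$$p_{i,t}(x)=\frac{\exp(Q_{i,t}(x)/\beta)}{\sum_{x'\in A_i}\exp(Q_{i,t}(x')/\beta)}. \tag{2}$$

The experimentation parameter $\beta>0$ is constant over time. If firm $i$ plays $x$ and earns $\pi_{i,t}$, it sets

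$$Q_{i,t+1}(x)=(1-\alpha)Q_{i,t}(x)+\alpha\pi_{i,t} \tag{3}$$

and leaves its other values unchanged. Throughout, initial Q-values lie in the interval spanned by the possible profits. This interval contains zero.

## 4. Cournot oligopoly model

There are $n\ge2$ firms with marginal cost $w$. The price is $P=u-v\sum_iq_i$, where $v>0$ and $0\le w<u$. We measure output in units of the competitive output per firm, so that $x_i=nvq_i/(u-w)$. Write $\bar x$ for the average of the $x_i$. The *markup* $(P-w)/(u-w)$ equals $1-\bar x$, and joint profit equals $\bar x(1-\bar x)(u-w)^2/v$. In the Nash equilibrium $\bar x=n/(n+1)$, and in the cartel $\bar x=1/2$.

The set $A_i$ consists of $N_i$ equally spaced points from $0$ to a capacity $h$. We assume throughout that $h\ge1.1$. Unlike Waltman and Kaymak, we do not truncate the price at zero. This makes no difference if $h\le u/(u-w)$, which allows $h=1.1$ for their values $u=40$ and $w=4$.

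Define $b$ and $\varepsilon$ by

$$\beta=\frac{b(u-w)^2}{v\,n^{3/2}},\qquad \varepsilon=\frac1{b\sqrt n}. \tag{4}$$

Then

$$\pi_i/\beta=\varepsilon x_i\Big(n-\sum_jx_j\Big). \tag{5}$$

We compare distributions on the line by the Wasserstein distances $W=W_1$ and $W_2$. A firm needs on the order of $N_i$ periods to revise its whole table. We therefore say that play settles if it stays put for much longer than that.

**Definition.** Fix $n$, $\alpha$, $h$ and $\beta$. A profile $(p_1,\dots,p_n)$ of distributions on $[0,h]$ is a *steady state* if, for every $\delta>0$, there are grid sizes $N_i\ge1/\delta$, a horizon $T\ge\max_iN_i/\delta$, and possibly random initial Q-values such that

$$\frac1T\sum_{t<T}E\,W(p_{i,t},p_i)\le\delta\quad\text{for all }i.$$

## 5. Analytical results

The first theorem gives the degree of collusion.

**Theorem 1.** *Fix $n\ge2$, $\alpha\in(0,1]$ and $h\ge1.1$.*

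*(i) For every $\beta>0$, a steady state exists, and it can be realized with equal grids. Every steady state is symmetric.*

*(ii) As $\beta\to0$, each firm's distribution converges to the point mass at $n/(n+\rho)$, uniformly over steady states. Hence joint output and joint profit converge to*

$$\frac{u-w}{v}\cdot\frac{n}{n+\rho}\qquad\text{and}\qquad\frac{(u-w)^2}{v}\cdot\frac{n\rho}{(n+\rho)^2}. \tag{6}$$

These are the Nash values with $n$ replaced by $n/\rho$. The proof is given in Appendix A.

The following informal calculation explains the formula. Suppose that each competitor's quantity is normal with variance $\sigma^2$. A low Q-value is revised more slowly than a high one. As a result, a firm chooses $q$ with a density proportional to

$$\exp\Big\{\frac1\beta\Big(E\pi(q)-\frac{\kappa}{2\beta}v^2q^2(n-1)\sigma^2\Big)\Big\}.$$

The risk term acts as a quadratic cost. If $-c$ is the second derivative of the expression in parentheses, the firm's own quantity is normal with variance $\beta/c$. Equating this variance with $\sigma^2$ gives

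$$c=2v+\kappa v^2(n-1)/c.$$

The parameter $\beta$ has cancelled, and the positive solution is $c=v(1+\rho)$. The first-order condition then yields (6). The proof does not assume normality or symmetry. It derives symmetry, and it shows that the curvature must be constant in the limit.

The second theorem gives conditions under which the firms reach the steady state. By a *long-run average* we mean any limit point of the averages of expected values over the first $T$ periods.

**Theorem 2.** *Fix $\alpha\in(0,1]$ and $h\ge1.1$, and let $\beta$ be given by (4).*

*(i) For every $b>0$ there is an $n_0$ such that, for each $n\ge n_0$, the steady state $(p,\dots,p)$ is unique and the following holds. For every $\delta>0$ there is a $\Gamma$ such that, if*

$$N_1\ge\Gamma\quad\text{and}\quad N_{i+1}\ge\Gamma N_i\ \text{ for all } i<n,$$

*then, from all initial Q-values, every long-run average of $W(p_{i,t},p)$ is at most $\delta$.*

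*(ii) Let $\delta>0$. Take $b$ sufficiently small, then $n$ sufficiently large, and then $\Gamma$ sufficiently large. From all initial Q-values, the long-run averages of the markup and of joint profit are within a factor $1\pm\delta$ of $\sqrt{\kappa n}$ times their Nash values.*

The proof is given in Appendix B. Its idea is that a firm with a finer grid adapts more slowly. To any one firm, the slower firms look fixed and the faster firms look fully adjusted. The firm influences its own environment only through the reaction of the faster firms, and in a large market this feedback is weak. Convergence then follows one firm at a time.

The limit in part (ii) agrees with (6), because $\rho\sim\sqrt{\kappa n}$. It is not a direct effect of noisy choice. For small $b$, each firm's output is tightly concentrated, and $\beta$ is only a fraction of about $b/\sqrt\kappa$ of its profit.

The last theorem shows that a markup of order at least $n^{-1/2}$ does not depend on fine grids, unequal grids, or convergence.

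**Theorem 3.** *Fix $\alpha\in(0,1]$, $h\ge1.1$, $N\ge2$ and $L>0$. There is a $b_0>0$ such that the following holds for all $b\le b_0$ and all $n\ge2$. If $\beta$ is given by (4), every grid has at most $N$ points, and every firm initially assigns the value zero to zero output, then every long-run average of the markup is at least $Lb/\sqrt n$.*

For fixed $b$, the ratio of this bound to the Nash markup tends to infinity with $n$. The proof is given in Appendix C.

## 6. Comparison with earlier simulations

Table 1 compares (6) with the results of Waltman and Kaymak (2008), for $u=40$, $v=1$ and $w=4$. The cartel output is 18.

**Table 1.** Joint output according to (6), with the means from their Table 1 in parentheses

| | Nash | $\alpha=0.05$ | $\alpha=0.50$ | $\alpha=1.00$ |
|---|---|---|---|---|
| $n=2$ | 24.0 | 23.9 (22.8) | 22.8 (20.8) | 21.1 (20.8) |
| $n=4$ | 28.8 | 28.6 (26.3) | 26.6 (22.1) | 24.0 (22.9) |
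| $n=6$ | 30.9 | 30.6 (28.3) | 28.3 (22.6) | 25.6 (23.1) |

The formula shares three features with the simulations. Collusion is partial, it persists as firms are added, and it is weakest at the lowest learning rate. The simulated firms nevertheless collude more, especially for $\alpha<1$. Our theorems do not cover those simulations, which truncate the price and lower $\beta$ almost to zero on a fixed grid. In that regime, simultaneous experiments may add to the effect studied here.

## 7. Conclusions

We have shown that the experimentation of logit Q-learners creates a risk whose effect does not vanish with experimentation. In fine-grid steady states of the linear Cournot model, this effect turns $n$ firms into $n/\rho$ firms. Entry is correspondingly less effective: in a large market, halving the markup takes four times as many firms, where in the Nash equilibrium it takes twice as many.

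We have proved convergence to the steady state only for many firms with widely separated grid sizes. Whether firms with equal grids, or a small number of firms, converge at low $\beta$ is open. We have also not determined what happens when $\beta$ vanishes on a fixed grid, or when firms have a memory.

## Appendix A. Proof of Theorem 1

Constants $C_0$ depend only on $\alpha$, $h$ and $b$. Constants $C$ may also depend on $n$, and constants $C_L$ on $n$ and $L$. Their values may change from line to line. None depends on the grids or the initial Q-values.

Let $\omega_l=\alpha(1-\alpha)^l$ for $l\ge0$, so that $\sum_l\omega_l=1$ and $\sum_l\omega_l^2=\kappa$. For a distribution $p$ on $[0,h]$, define the convex function

$$G_p(x)=\sum_l\log\int e^{\varepsilon\omega_lxy}\,p(dy).$$

Given distributions $p_{-i}=(p_j)_{j\ne i}$, let $S$ be the sum of independent draws from them, and put

$$F(x)=\prod_l\Big(Ee^{-\omega_l\varepsilon x(n-x-S)}\Big)^{-1}=\exp\Big\{\varepsilon x(n-x)-\sum_{j\ne i}G_{p_j}(x)\Big\}. \tag{7}$$

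Let $B(p_{-i})$ be the distribution on $[0,h]$ with density proportional to $F$. A *fixed point* is a profile with $p_i=B(p_{-i})$ for all $i$. We use three properties, which are proved afterwards.

**Property 1.** *Fix a firm $i$ and distributions $p_{-i}$, and write $N=N_i$. Let $\sigma$ be the law of $S$, let $\sigma_t$ be the conditional law of the competitors' actual total output in period $t$, and let $\eta_t=\varepsilon hW_2(\sigma_t,\sigma)$. There is an $\eta_0>0$, depending only on $\alpha$, $h$ and $b$, such that for every integer $L\ge1$,*

$$\frac1{LN}\sum_{t<LN}EW\big(p_{i,t},B(p_{-i})\big)\le\frac1{LN}\sum_{t<LN}\big(C_0E\eta_t+C\Pr(\eta_t>\eta_0)\big)+\frac CL+\frac{C_L}{\sqrt N}.$$

**Property 2.** *Let $(p_1,\dots,p_n)$ be a fixed point and let all grids have $N$ points. There are random initial Q-values such that, for all $i$ and $L$, the average of $EW(p_{i,t},p_i)$ over $t<LN$ is at most $C_L/\sqrt N$.*

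**Property 3.** *Every fixed point is symmetric. As $\varepsilon\to\infty$ with $n$ fixed, its common distribution converges to the point mass at $n/(n+\rho)$, uniformly over fixed points.*

**Proof of Theorem 1.** The map $p\mapsto B(p,\dots,p)$ is weakly continuous, so Schauder's theorem gives a fixed point. By Property 2, every fixed point is a steady state that is realized with equal grids.

Conversely, take a steady state and let $\delta\to0$ in the definition. Since $W_2^2\le hW$ on $[0,h]$, the time average of $E\eta_t$ tends to zero. Divide the horizon into blocks of $LN_i$ periods and apply Property 1 to each complete block. The last, incomplete block is negligible. This gives $W(p_i,B(p_{-i}))\le C/L$ for every $L$, so the steady state is a fixed point. Property 3 completes the proof. □

**Proof of Property 1.** The proof has three steps.

(i) *Coupling with a stationary table.* Write $U_x=Q_i(x)/\beta$ and $Z=\sum_xe^{U_x}$. Let each period last an exponential time with rate $Z$, and let $\tau_t$ be the time at which period $t$ begins. On this clock, $U_x$ is updated at rate $e^{U_x}$.

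Introduce shadow values $Y_x$. The value $Y_x$ is updated at rate $e^{Y_x}$ by the same rule, but with the competitors' total drawn from $\sigma$. Couple the two tables as follows.

- At rate $\min(e^{U_x},e^{Y_x})$ both values are updated, and the two totals are drawn from the quantile coupling of $\sigma_t$ and $\sigma$.
- At rate $|e^{U_x}-e^{Y_x}|$ only the larger value is updated.

Whenever $U_x$ is updated, the competitors' individual outputs are drawn conditionally on their total, and the period ends. The game retains its law, and the shadow values evolve as independent Markov processes. All values remain in a compact interval that does not depend on the grids.

For a given $x$, let $R$ and $R'$ be the actual and shadow payoffs divided by $\beta$, and let $m_x=ER'$. Let $\gamma_x$ be the law of $\sum_l\omega_lR'_l$, where the $R'_l$ are independent copies of $R'$. This law is invariant under an update. By (7), $F(x)e^{-y}\gamma_x(dy)$ is a probability measure, and it is therefore stationary for $Y_x$. Start the shadow values independently from these measures. At every fixed time,

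$$E\big[e^{Y_x}f(Y_x)\big]=F(x)\int f\,d\gamma_x. \tag{A.1}$$

The competitors choose independently, so Hoeffding's lemma gives

$$\log Ee^{\theta(R-ER)}\le\theta^2h^4/(8b^2).$$

The same bound holds for $R'$ and for $\gamma_x$. In a joint update, $E(R-R')^2\le\eta_t^2$. Hence, when $\eta_t\le1$, any fixed exponential moment of $|R-m_x|$ or $|R'-m_x|$ is at most $C_0$. The same is true of $|y-m_x|$ under $\gamma_x$.

(ii) *A drift inequality.* Assume $\eta_t\le1$. Put

$$\lambda=2/\alpha,\qquad\varphi(d)=1-e^{-\lambda d},\qquad H(z)=e^{2\lambda|z|}.$$

Let $\xi=U_x-m_x$, $\zeta=Y_x-m_x$ and $d=|\xi-\zeta|$. For a constant $M$ to be chosen, define

$$J=M+H(\xi)+H(\zeta),\qquad V_x=\varphi(d)J.$$

After division by $e^{m_x}$, joint updates have rate $\nu=e^{\min(\xi,\zeta)}$ and single updates have rate $s=\nu(e^d-1)$. An update takes a centered value $z$ to a value $z'$ with

$$EH(z')\le C_0H(z)^{1-\alpha}\le H(z)/2+K,$$

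where $K$ depends only on $\alpha$, $h$ and $b$. With $\bar d=(1-\alpha/2)d$, direct calculation gives

$$\nu\big(\varphi(d)-\varphi(\bar d)\big)=s\big(1-\varphi(d)\big),\qquad\nu\varphi(\bar d)\le\lambda s. \tag{A.2}$$

Suppose first that a joint update uses $R'$ for both values. The new distance is then at most $\bar d$. By (A.2), joint updates contribute to the drift of $V_x$ at most

$$-s\big(1-\varphi(d)\big)J+2\lambda Ks-\tfrac12\nu\varphi(\bar d)\big(H(\xi)+H(\zeta)\big). \tag{A.3}$$

Let $z_+$ and $z_-$ be the larger and the smaller of $\xi$ and $\zeta$. Let $d'$ be the distance after a single update. Writing $\varphi(d')=1-e^{-\lambda d'}$, we see that single updates contribute at most

$$s\Big[\big(1-\varphi(d)\big)J+K-\tfrac12H(z_+)-\big(M+H(z_-)\big)Ee^{-\lambda d'}\Big]. \tag{A.4}$$

By Jensen's inequality, $Ee^{-\lambda d'}\ge c\,e^{-\lambda|z_+|-\lambda|z_-|}$ for some $c>0$ depending only on $\alpha$, $h$ and $b$. Also, $M+H(z_-)\ge2\sqrt M e^{\lambda|z_-|}$. Choose $M$ so large that

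$$y/4+2c\sqrt{M/y}\ge(2\lambda+1)K\quad\text{for all }y\ge1.$$

The sum of (A.3) and (A.4) is then at most $-D$, where

$$D=\tfrac14sH(z_+)+\tfrac12\nu\varphi(\bar d)\big(H(\xi)+H(\zeta)\big)\ge s/4.$$

We now account for the fact that $U_x$ is actually updated with $R$. The Lipschitz constant of $V_x$ in $\xi$ is locally at most $3\lambda J$. By the Cauchy–Schwarz inequality, the additional drift is at most

$$3\lambda\nu J\,E\Big[|R-R'|\,e^{2\lambda(|R-m_x|+|R'-m_x|)}\Big]\le C_0\eta_t\,\nu\big(H(\xi)+H(\zeta)\big).$$

If $d\ge1$, then $\varphi(\bar d)\ge1/2$, so $\nu(H(\xi)+H(\zeta))\le4D$. If $d<1$, then $\nu(H(\xi)+H(\zeta))\le C_0e^\zeta H(\zeta)$. Thus, if $\eta_t\le\eta_0$ for a sufficiently small $\eta_0\le1$, the additional drift is at most $D/2+C_0\eta_te^\zeta H(\zeta)$.

Restore the factor $e^{m_x}$, and use the boundedness of all values when $\eta_t>\eta_0$. The drift of $V_x$ is at most

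$$-\tfrac18\big|e^{U_x}-e^{Y_x}\big|+C_0\eta_t\mathbf 1_{\{\eta_t\le\eta_0\}}e^{Y_x}H(Y_x-m_x)+C\mathbf 1_{\{\eta_t>\eta_0\}}. \tag{A.5}$$

(iii) *Summation over actions.* Let $\mathcal D=\sum_x|e^{U_x}-e^{Y_x}|$ and $\Psi=\sum_xe^{Y_x}H(Y_x-m_x)$, and define

$$\Delta=|\Psi-E\Psi|+\Big|\sum_x\big(e^{Y_x}-F(x)\big)\Big|+\int_0^h\Big|\sum_{x\le z}\big(e^{Y_x}-F(x)\big)\Big|\,dz.$$

By independence and (A.1), $E\Delta^2\le CN$ at every fixed time. Since $Z\ge N/C$, the time $\tau_{LN}$ is stochastically dominated by a sum of $LN$ independent exponential variables with rate $N/C$. Therefore

$$E\int_0^{\tau_{LN}}\Delta\,d\tau\le C\sqrt N\int_0^\infty\Pr(\tau_{LN}>\tau)^{1/2}\,d\tau\le C_L\sqrt N. \tag{A.6}$$

Let $p^N$ be the distribution on the grid with weights proportional to $F$. It satisfies $W(p^N,B(p_{-i}))\le C/N$, because $F$ is Lipschitz and bounded away from zero. Comparing distribution functions gives

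$$Z\,W(p_{i,t},p^N)\le2h\mathcal D+h\Delta.$$

Given the past, a period has expected length $1/Z$. Hence, with $I(T)=E\int_0^{\tau_T}\mathcal D\,d\tau$,

$$\sum_{t<T}EW\big(p_{i,t},B(p_{-i})\big)\le2hI(T)+C_L\sqrt N\qquad\text{for }T\le LN. \tag{A.7}$$

By (A.1),

$$\Psi\le C_0\sum_xF(x)+\Delta\le C_0(Z+\mathcal D+\Delta).$$

Sum (A.5) over $x$. Decrease $\eta_0$, if necessary, so that the term $C_0\eta_t\mathcal D$ arising from $\Psi$ is at most $\mathcal D/16$. Since $0\le\sum_xV_x\le CN$, Dynkin's formula and (A.6) give

$$\tfrac1{16}I(LN)\le CN+\sum_{t<LN}\big(C_0E\eta_t+C\Pr(\eta_t>\eta_0)\big)+C_L\sqrt N.$$

Together with (A.7), this proves the property. □

**Proof of Property 2.** Draw all initial values independently from the stationary measures in step (i). For each firm $i$, use the coupling above with $Y_x=U_x$ initially, and write $\mathcal D_i$ and $I_i$ for the resulting quantities.

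Single updates occur at total rate $\mathcal D_i$ and change $\mathcal D_i$ by at most $C$. A joint update of $x$ increases $\mathcal D_i$ in expectation by at most $C|e^{U_x}-e^{Y_x}|+CW(\sigma_t,\sigma)$. Moreover, $W(\sigma_t,\sigma)\le\sum_{j\ne i}W(p_{j,t},p_j)$. Put $\mathcal I=\sum_iI_i$. Dynkin's formula and (A.7) give, for $T\le LN$,

$$E\mathcal D_i(\tau_T)\le C\,\mathcal I(T)+C_L\sqrt N.$$

Within a period, $\mathcal D_i$ changes only through shadow updates. These occur at rate at most $CN$, while the period ends at rate at least $N/C$. Hence

$$I_i(T+1)-I_i(T)\le\frac CN\big(E\mathcal D_i(\tau_T)+1\big).$$

Gronwall's inequality yields $\mathcal I(LN)\le C_L\sqrt N$, and (A.7) completes the proof. □

**Proof of Property 3.** We use an elementary bound. Suppose that a density on $[0,h]$ is proportional to $e^{-f}$, with $f''\ge c>0$ and mode $x_0$. Then

$$c\,E(x-x_0)^2\le E\big[(x-x_0)f'(x)\big]\le1, \tag{A.8}$$

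where the second inequality follows from integration by parts.

Take a fixed point. For $y\in[0,\alpha h]$, let $r_i(y)$ be the mean of $p_i$ after reweighting by $e^{\varepsilon yx}$. Then

$$G_{p_i}'(x)=\varepsilon\sum_l\omega_lr_i(\omega_lx).$$

By (7), the reweighted distributions satisfy (A.8) with $c=2\varepsilon$. Since $r_i'$ equals $\varepsilon$ times a variance, $0\le r_i'\le1/2$.

(i) *Symmetry.* Let $a=\max|r_i-r_j|$. Up to a constant, the log densities of $p_i$ and $p_j$ differ by $G_{p_i}-G_{p_j}$, which is $\varepsilon a$-Lipschitz. Interpolate linearly between the two reweighted log densities. Along the interpolation, the mean changes at rate $\operatorname{Cov}(x,G_{p_i}(x)-G_{p_j}(x))$. In absolute value, this is at most $\varepsilon a\operatorname{Var}(x)\le a/2$. Thus $a\le a/2$, so $a=0$ and $p_i=p_j$.

(ii) *Passage to the limit.* Drop the index. The log density has derivative $-\varepsilon g$, where

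$$g(x)=2x-n+(n-1)\sum_l\omega_lr(\omega_lx). \tag{A.9}$$

Take any sequence of fixed points with $\varepsilon\to\infty$. By the Arzelà–Ascoli theorem, $r$ and $g$ converge uniformly along a subsequence. We use the same letters for the limits.

The limits satisfy (A.9), and $r$ is nondecreasing and $\frac12$-Lipschitz. By (A.8), $r(y)$ is the limiting mode of the reweighted distribution. That is, $r(y)=0$ if $g(0)\ge y$, $r(y)=h$ if $g(h)\le y$, and $g(r(y))=y$ otherwise.

(iii) *The bounds on output do not bind.* If $g(0)\ge0$, then $r(0)=0$, and (A.9) gives $g(0)=-n$, a contradiction.

If $g(h)\le\alpha h$, then $r(\alpha h)=h$, so $r(\omega_lh)\ge h-(\alpha-\omega_l)h/2$. Since $\alpha-\kappa\le3-2\sqrt2$, it follows that $\sum_l\omega_lr(\omega_lh)\ge0.914h$. Then

$$g(h)-\alpha h\ge n(0.914h-1)>0,$$

again a contradiction. Hence $g(r(y))=y$ on all of $[0,\alpha h]$.

(iv) *The curvature is constant.* Let $c_-\ge2$ and $c_+<\infty$ be the infimum and the supremum of the difference quotients of $g$. The difference quotients of $r$ lie in $[1/c_+,1/c_-]$. By (A.9),

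$$c_+\le2+\frac{\kappa(n-1)}{c_-},\qquad c_-\ge2+\frac{\kappa(n-1)}{c_+}.$$

Consequently,

$$2c_++\kappa(n-1)\le c_+c_-\le2c_-+\kappa(n-1).$$

This forces $c_+=c_-=1+\rho$. Therefore $g(x)=-n+(n-1)r(0)+(1+\rho)x$, and $g(r(0))=0$ gives $r(0)=n/(n+\rho)$.

Before the limit, $r(0)$ is the mean of the firm's distribution, and its variance is at most $1/(2\varepsilon)$. Since the sequence was arbitrary, the convergence is uniform. □

## Appendix B. Proof of Theorem 2

Fix $b$, so that $\varepsilon\to0$ as $n\to\infty$. For $1\le k\le n$ and given distributions $p_{>k}=(p_{k+1},\dots,p_n)$, consider the equation

$$p=B(\underbrace{p,\dots,p}_{k-1},p_{>k}). \tag{B.1}$$

It has a solution by Schauder's theorem. Write $p^{*k}$ for the law of the sum of $k$ independent draws from $p$. We use two further properties, which are again proved afterwards.

**Property 4.** *For sufficiently large $n$ and every $k$, equation (B.1) has a unique solution $\Phi_k(p_{>k})$, which is Lipschitz in $p_{>k}$ with respect to $W$. If one of the given distributions changes from $\mu$ to $\mu'$, the corresponding solutions $p$ and $p'$ satisfy*

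$$W_2(p^{*k},p'^{*k})\le C_0W(\mu,\mu').$$

**Property 5.** *Let $m_n$ be the mean of $\Phi_n$. Then*

$$\lim_{b\to0}\limsup_{n\to\infty}\big|\sqrt n(1-m_n)-\sqrt\kappa\big|=0.$$

**Proof of Theorem 2.** Steady states are symmetric fixed points, so Property 4 gives uniqueness. It also gives the identity

$$\Phi_{k-1}\big(\Phi_k(p_{>k}),p_{>k}\big)=\Phi_k(p_{>k})\qquad\text{for }k\ge2. \tag{B.2}$$

Fix a large $n$. Take any sequence of grids with $N_1\to\infty$ and $N_{i+1}/N_i\to\infty$, with arbitrary initial Q-values. Write $\langle f\rangle=\limsup_TT^{-1}\sum_{t<T}Ef_t$. We show by induction on $k$ that, along the sequence,

$$\big\langle W\big(p_{j,t},\Phi_k(p_{>k,t})\big)\big\rangle\to0\quad\text{for all }j\le k. \tag{B.3}$$

For $k=0$ there is nothing to prove. Assume (B.3) for $k-1$, fix $L$, and divide time into blocks of $LN_k$ periods.

In one period, $p_{j,t}$ moves by at most $C/N_j$. Within a block, the strategies of the firms $j>k$ therefore stay within $CLN_k/N_j\to0$ of their values $\bar p_{>k}$ at the start of the block. Put $p^\circ=\Phi_k(\bar p_{>k})$. Conditionally on the start of the block, apply Property 1 to firm $k$ with the reference distributions $(p^\circ,\dots,p^\circ,\bar p_{>k})$. By (B.1), $B$ maps these to $p^\circ$.

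Let $\hat\sigma_t$ be the law of the competitors' total when the firms $j<k$ use $\Phi_{k-1}(p_{k,t},\bar p_{>k})$ and the firms $j>k$ use $\bar p_j$. For $k=1$, this is just $\sigma$. Put $e_t=\varepsilon hW_2(\sigma_t,\hat\sigma_t)$. The induction hypothesis, the Lipschitz property and the slow movement of the firms $j>k$ imply $\langle e\rangle\to0$.

Adding a common independent variable does not increase $W_2$. Hence Property 4 and (B.2) give

$$\eta_t\le C_0\varepsilon W(p_{k,t},p^\circ)+e_t.$$

The constant does not depend on $n$ or $k$. We may therefore take $n$ so large that the first term is always at most $\eta_0/2$, and that its contribution in Property 1 is at most $\frac12W(p_{k,t},p^\circ)$. Then $\Pr(\eta_t>\eta_0)\le2Ee_t/\eta_0$. Averaging over blocks, we obtain

$$\tfrac12\big\langle W(p_{k,t},p^\circ)\big\rangle\le C\langle e\rangle+\frac CL+\frac{C_L}{\sqrt{N_k}}.$$

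The distance between $p^\circ$ and $\Phi_k(p_{>k,t})$ tends to zero uniformly, and $L$ is arbitrary. This proves (B.3) for $j=k$. For $j<k$, it now follows from the induction hypothesis, the Lipschitz property and (B.2).

Since the sequence was arbitrary, the case $k=n$ proves part (i).

The conditional expectations of the markup and of joint profit are Lipschitz functions of the mixed strategies. In the steady state, the expected markup is $1-m_n$, and expected joint profit is

$$\frac{(u-w)^2}{v}\Big(m_n(1-m_n)-\frac{\operatorname{Var}(\Phi_n)}{n}\Big).$$

Part (ii) therefore follows from part (i) and Property 5. □

**Proof of Property 4.** Write $m(p)$ and $\operatorname{Var}(p)$ for the mean and the variance of $p$. On $[0,1]$, the third derivative of the cumulant generating function of $p$ is bounded, and it is Lipschitz in $p$ with respect to $W$. For $\varepsilon h\le1$, Taylor's formula gives

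$$G_p(x)=\varepsilon x\,m(p)+\tfrac12\kappa\varepsilon^2x^2\operatorname{Var}(p)+\varepsilon^3E_p(x), \tag{B.4}$$

where $|E_p|\le C_0$ and $|E_p-E_{p'}|\le C_0W(p,p')$.

Let $p$ and $p'$ be any solutions for $\mu$ and $\mu'$, respectively. Put

$$d=W(\mu,\mu'),\qquad a_1=|m(p)-m(p')|,\qquad a_2=|\operatorname{Var}(p)-\operatorname{Var}(p')|.$$

Let $\mathcal J=\int\log(p/p')\,d(p-p')$ be the sum of the two relative entropies. By Pinsker's inequality, $\|p-p'\|_1^2\le\mathcal J$. In particular, $a_1$, $a_2$ and $W(p,p')$ are at most $C_0\sqrt{\mathcal J}$. By (7),

$$\mathcal J+(k-1)\int(G_p-G_{p'})\,d(p-p')=-\int(G_\mu-G_{\mu'})\,d(p-p'). \tag{B.5}$$

The second moments of $p$ and $p'$ differ by the difference of the variances plus a term of size at most $2ha_1$. For small $\varepsilon$, (B.4) therefore gives

$$\begin{aligned}\int(G_p-G_{p'})\,d(p-p')&\ge\varepsilon a_1^2+\tfrac12\kappa\varepsilon^2(a_2^2-2ha_1a_2)-C_0\varepsilon^3\mathcal J\\&\ge\tfrac12\varepsilon a_1^2+\tfrac14\kappa\varepsilon^2a_2^2-C_0\varepsilon^3\mathcal J.\end{aligned}$$

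Since $k\varepsilon^3\le\varepsilon/b^2\to0$, the last term can be absorbed in (B.5). Bounding the right side of (B.5) by means of (B.4), we get

$$\Lambda:=\mathcal J+k\big(\varepsilon a_1^2+\varepsilon^2a_2^2\big)\le C_0d\big(\varepsilon a_1+\varepsilon^2a_2+\varepsilon^3\sqrt{\mathcal J}\big)\le C_0d\sqrt{\Lambda\varepsilon/k}.$$

The last step uses $\varepsilon^6\le C_0\varepsilon/k$. Thus $\Lambda\le C_0d^2\varepsilon/k$. This proves uniqueness and the Lipschitz property, and it gives $ka_1\le C_0d$.

Next we use the transport argument of Talagrand (1996). Write $p'=e^{-f}$, so that $f''\ge2\varepsilon$. Let $\psi$ be the increasing map that carries $p'$ to $p$. It fixes $0$ and $h$. Convexity and integration by parts give

$$\int\log\frac p{p'}\,dp=\int\big(f\circ\psi-f-\log\psi'\big)\,dp'\ge\int\big(\psi'-1-\log\psi'+\varepsilon(\psi-x)^2\big)\,dp'.$$

Hence $W_2(p,p')^2\le\mathcal J/\varepsilon\le C_0d^2/k$. Coupling the $k$ summands optimally and independently, we conclude that

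$$W_2(p^{*k},p'^{*k})^2\le k^2a_1^2+kW_2(p,p')^2\le C_0d^2.\qquad\square$$

**Proof of Property 5.** Put $\theta_n=(n-(n-1)m_n)/\sqrt n$. By (7) and (B.4), the density of $\Phi_n$ is proportional to

$$\exp\Big\{\frac{\theta_nx}{b}-\frac{\kappa\operatorname{Var}(\Phi_n)x^2}{2b^2}+O(\varepsilon)\Big\},$$

uniformly on $[0,h]$.

The sequence $\theta_n$ is bounded. If $\theta_n\to\infty$ along a subsequence, then $m_n\to h>1$, which makes $\theta_n$ negative. If $\theta_n\to-\infty$, then $m_n\to0$, which makes $\theta_n$ positive. Hence $m_n\to1$ and $\sqrt n(1-m_n)-\theta_n\to0$.

Let $(\theta,s^2)$ be any limit point of $(\theta_n,\operatorname{Var}(\Phi_n))$, and put $c=\kappa s^2/b^2$. The density on $[0,h]$ proportional to $\exp(\theta x/b-cx^2/2)$ has mean $1$ and variance $s^2$.

Now let $b\to0$, with any choice of these limit points. Suppose that $c$ stayed bounded along a subsequence. The condition on the mean would keep $\theta/b$ bounded, so $s^2$ would be bounded away from zero. This contradicts $c=\kappa s^2/b^2$. Hence $c\to\infty$.

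The distribution is normal with center $\theta/(bc)$ and variance $1/c$, conditioned on $[0,h]$. By (A.8), its mode tends to the interior point $1$. Thus $\theta/(bc)\to1$, the conditioning becomes negligible, and $cs^2\to1$. Finally, $(bc)^2=\kappa cs^2\to\kappa$, so $\theta\to\sqrt\kappa$. □

## Appendix C. Proof of Theorem 3

Let $z_t=\sqrt n(1-\bar x_t)$. By (5), firm $i$'s payoff divided by $\beta$ is $R=x_{i,t}z_t/b$. Let $X$ and $X'$ be the value of its chosen action, divided by $\beta$, before and after the update. Then $X'=(1-\alpha)X+\alpha R$. Let $Z$ be the denominator in (2). The value of zero output remains zero, so $Z\ge1$ and zero output has probability $1/Z$.

Suppose that some long-run average of $z_t$ is below $Lb$. Along the corresponding horizons, take a weak limit of the joint law of the tables, the actions and a firm index, averaged over periods and firms. Write $\langle\cdot\rangle$ for expectation under this limit, and $E_t$ for expectation given the tables. In this proof, $C_1$ and $c_1$ are positive constants depending only on $\alpha$, $h$, $N$ and $L$.

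(i) *The price fluctuates little.* For a continuous function $f$, the sum of $f(X')-f(X)$ over periods telescopes, action by action. Thus $\langle f(X')\rangle=\langle f(X)\rangle$. Since $\bar xz\le z$,

$$\langle X\rangle=\langle R\rangle=\langle\bar xz\rangle/b\le L.$$

Also, $E_te^{-X}=N_i/Z\le N$, so the negative part of $X$ has mean at most $N$. Hence

$$\langle|X'|\rangle=\langle|X|\rangle\le L+2N,\qquad\langle|R|\rangle\le2(L+2N)/\alpha.$$

The average of $|R|$ over firms is $\bar x|z|/b$, and $\bar x>1$ whenever $z<0$. The negative part of $z$ therefore has mean at most $C_1b$. Together with $\langle z\rangle\le Lb$, this gives

$$\langle|z|\rangle\le C_1b. \tag{C.1}$$

(ii) *The firms keep randomizing.* The number $\log Z$ equals $E_tX$ plus the entropy of the firm's choice. Hence $\langle\log Z\rangle\le L+\log N$.

Let $m=E_tx_{i,t}$. For $b\le1/(2L)$ we have $\langle m\rangle\ge1/2$, so $m\ge1/4$ with probability at least $1/(4h)$. By Markov's inequality, with probability at least $1/(8h)$ we have both $m\ge1/4$ and $\log Z\le8h(L+\log N)$.

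The conditional variance of the firm's output is at least $m^2/Z$. The conditional variance $s_t^2$ of $z_t$ is the average of these variances over firms. Therefore $\langle s^2\rangle\ge c_1$.

(iii) *Contradiction.* By conditional independence, the fourth central moment of $z_t$ is at most $4h^4$. Hölder's inequality gives

$$E_t|z_t|\ge\tfrac12E_t|z_t-E_tz_t|\ge\frac{s_t^3}{4h^2}.$$

By Jensen's inequality, $\langle|z|\rangle\ge c_1$. For sufficiently small $b$, this contradicts (C.1). □
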